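# On the size of smooth reformulations of problems with nonconvex regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

A regularization term $\sum_{j=1}^d |g_j(x)|^q$, with $0<q<1$ and affine $g_j$, can be replaced by smooth functions and constraints in $d$ auxiliary variables. We ask how few auxiliary variables suffice for an exact reformulation whose optimal auxiliary variables can be chosen continuously, whose constraints satisfy a local error bound, and which preserves quadratic growth. The answer changes when the required number of continuous derivatives reaches $2/q$. Below this threshold, the minimum is exactly the rank of the gradients of the $g_j$. At or above it, no such reformulation exists unless $2/q$ is an integer, and then the minimum lies between $s/3$ and $s$, where $s$ is the largest number of distinct hyperplanes $g_j=0$ through a point. In this last regime, requiring linearly independent constraint gradients, strict complementarity, and second-order sufficiency at a minimizer can force exponentially many variables.

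**Key words:** Non-Lipschitz optimization, smooth reformulations, lower bounds, constraint qualifications, quadratic growth.

## 1 Introduction

Nonsmooth optimization problems are often solved by adding variables until all the functions involved become smooth. The new problem is then passed to a general-purpose solver. For this to work well, the new problem should be small, its constraints should satisfy a constraint qualification, and nondegenerate minimizers should remain nondegenerate. We study to what extent these requirements are compatible.

Given $\mathcal C\subset\mathbb R^n$, a continuously differentiable $f:\mathbb R^n\to\mathbb R$, $\sigma>0$, $q\in(0,1)$, and affine functions $g_1,\dots,g_d$ with gradients $a_j\neq0$, consider the problem

$$\text{Minimize } f(x)+\sigma h(x)\ \text{ subject to } x\in\mathcal C,\qquad h(x):=\sum_{j=1}^d|g_j(x)|^q. \tag{1}$$

After merging proportional terms, we may assume that the hyperplanes $H_j=\{g_j=0\}$ are distinct. Birgin, Martínez, and Ramos [3] introduced a reformulation of a class of problems that includes (1), and proved that it preserves local and global minimizers. In the form used in their experiments, where $q=1/2$, it reads

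$$\text{Minimize } f(x)+\sigma\sum_{j=1}^d y_j\ \text{ subject to } x\in\mathcal C,\ \ y\ge0,\ \ -y_j^{1/q}\le g_j(x)\le y_j^{1/q}\ \ \forall j. \tag{2}$$

One could hope to improve (2) in three ways. It uses one variable per term, although $d$ may be much larger than $n$. It has only $\lfloor 1/q\rfloor$ continuous derivatives unless $1/q$ is an integer. Finally, it violates the linear independence constraint qualification (LICQ) wherever some $y_j$ vanishes, that is, at the sparse solutions that one is looking for.

We establish how far these improvements can go among reformulations that are exact, have continuous optimal auxiliary variables, satisfy an error bound, and preserve quadratic growth (Assumptions A1–A3 below). As an illustration, take $h(x)=\sum_{i<j}|x_i-x_j|^{1/2}$, a concave fusion penalty of the type used in [11].

- With three locally Lipschitz derivatives, $n-1$ auxiliary variables are necessary and sufficient. For $\mathcal C=\mathbb R^n$, LICQ can be obtained as well.
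- With four continuous derivatives, more than $n(n-1)/6$ auxiliary variables are necessary. So (2) is optimal within a factor of three.
- With four continuous derivatives, and with LICQ, strict complementarity, and second-order sufficiency at a minimizer whose components $x_i$ are all equal, at least $2^{n-1}-n-1$ auxiliary variables are necessary.

Several other constructions are known for the separable penalty $\sum_j|x_j|^q$. Ramlau and Zarzer [19] use a componentwise power substitution, which our first construction extends to arbitrary hyperplanes. Hoff [7] writes $x$ as a componentwise product of $k$ vectors, which handles $q=2/k$. Kolb, Müller, Bischl, and Rügamer [9] reach other exponents through non-integer powers, and leave open the question of which regularizers admit a smooth variational form. See also [18]. Ouyang, Liu, Pong, and Wang [17] study how growth exponents are transferred when $q=1$. Levin, Kileel, and Boumal [10] characterize the smooth parametrizations that preserve local minimizers or stationary points, and derive obstructions from tangent cones. We know of no earlier lower bounds on the size of general smooth reformulations of (1), and of no earlier result that excludes particular exponents $q$. Techniques that we borrow are credited where they are used.

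Section 2 gives the assumptions and the main theorem. Section 3 deals with fewer than $2/q$ derivatives. Sections 4 and 5 deal with at least $2/q$ derivatives, for non-integer and integer $2/q$, respectively. Section 6 proves the bound under LICQ and gives examples. Section 7 lists the questions that remain open.

**Notation.** $\|\cdot\|$ is the Euclidean norm, and $v_+$ is the componentwise positive part of $v$. Throughout, $k:=2/q>2$. The letter $C$ denotes positive constants. $C^{\nu,1}$ is the class of functions whose derivatives of order $\nu$ are locally Lipschitz. We write

$$J(x)=\{j\mid g_j(x)=0\},\qquad r=\operatorname{rank}\{a_1,\dots,a_d\},\qquad s=\max_x|J(x)|,$$

so that $r\le s\le d$. When a point $x^*$ is fixed, we also write

$$W=\operatorname{span}\{a_j\mid j\in J(x^*)\},\qquad h_*(v)=\sum_{j\in J(x^*)}|a_j^Tv|^q,\qquad h_0(x)=h(x)-h_*(x-x^*).$$

The function $h_0$ is $C^\infty$ near $x^*$.

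## 2 Reformulations

A reformulation of class $C^\nu$, $\nu\in\{1,2,\dots,\infty\}$, with $m$ auxiliary variables is given by a scalar function $\psi$ and a vector function $c$, both of class $C^\nu$ on $\mathbb R^n\times\mathbb R^m$. It replaces (1) with

$$\text{Minimize } f(x)+\sigma\psi(x,y)\ \text{ subject to } x\in\mathcal C,\ \ (x,y)\in S:=\{c\le0\}. \tag{3}$$

The number of constraints is finite but unrestricted. Equalities are regarded as pairs of inequalities, except when LICQ is discussed. A local minimizer has *quadratic growth* if, at nearby feasible points, the objective exceeds its value at the minimizer by at least a fixed positive multiple of the squared distance to the minimizer.

**Assumption A1.** *We have $\psi(x,y)\ge h(x)$ on $S$, and there is a continuous $Y:\mathbb R^n\to\mathbb R^m$ such that $(x,Y(x))\in S$ and $\psi(x,Y(x))=h(x)$ for all $x$.*

**Assumption A2.** *Each point $(x^*,Y(x^*))$ has a neighborhood on which $\operatorname{dist}((x,y),S)\le C\|c(x,y)_+\|$ for some $C$.*

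**Assumption A3.** *For $\mathcal C=\mathbb R^n$ and any $f$ and $\sigma$, if $x^*$ is a local minimizer of (1) with quadratic growth, then $(x^*,Y(x^*))$ is a local minimizer of (3) with quadratic growth.*

We call a reformulation *equivalent* if A1 holds and $Y(x)$ is the only local minimizer of $\psi(x,\cdot)$ subject to $c(x,\cdot)\le0$. In that case, the local (global) minimizers of (3) are exactly the points $(x,Y(x))$ with $x$ a local (global) minimizer of (1), as in [3, Thm. 2.1]. Our constructions are equivalent, but our lower bounds do not assume equivalence.

Assumption A2 is a weak constraint qualification, implied by the Mangasarian–Fromovitz and constant rank conditions [1]. Without it the question is trivial: the epigraph of $h$, like any closed set, is described by one $C^\infty$ inequality, so $m=1$ would suffice. We check in Section 5 that (2) satisfies A1–A3 when $1/q$ is an integer.

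**Theorem 2.1.** *Let $m_\nu$ be the least number of auxiliary variables in a reformulation of class $C^\nu$ that satisfies A1–A3.*

1. *If $\nu<k$, then $m_\nu=r$.*
2. *If $\nu\ge k$ and $k$ is not an integer, no such reformulation exists.*
3. *If $\nu\ge k$ and $k$ is an integer, then*
$$\max\{r,\theta_k s\}\le m_\nu\le s,\qquad \theta_k=\frac{\log b}{\log(2k-1)},$$
*where $b$ is the denominator of $q$ in lowest terms.*

In part 3, $b=k$ for odd $k$ and $b=k/2$ for even $k$. Hence $\theta_k>1/3$, and $\theta_k\to1$ as $k\to\infty$. Theorem 2.1 follows from Theorems 3.1, 3.3, 4.1, 5.1, and 5.2.

Given $x^*$, we write $y^*=Y(x^*)$. We will often use Hoffman's bound [8]: if $Ax\le\alpha$ is consistent, the distance from $x$ to its solution set is at most $C\|(Ax-\alpha)_+\|$, where $C$ depends only on $A$.

**Lemma 2.2.** *Consider a reformulation that satisfies A1, and fix $x^*$. If A2 holds, then*

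$$h(x)\le\psi(x,y)+C\|c(x,y)_+\|^q\quad\text{near }(x^*,y^*). \tag{4}$$

*If A3 holds, then*

$$\|Y(x)-y^*\|\le C\|x-x^*\|^{1/k}\quad\text{near }x^*. \tag{5}$$

*Proof.* For (4), apply $h\le\psi$ at a point of $S$ nearest to $(x,y)$. Then use A2, the Hölder continuity of $h$ with exponent $q$, and the local Lipschitz continuity of $\psi$.

For (5), take $\sigma=1$ and $f(x)=-\nabla h_0(x^*)^T(x-x^*)+M\|x-x^*\|^2$. For large $M$, $x^*$ is a local minimizer of $f+h$ with quadratic growth. By A3 and the continuity of $Y$,

$$\|Y(x)-y^*\|^2\le C\,[(f+h)(x)-(f+h)(x^*)]=O(\|x-x^*\|^q).\qquad\square$$

**Lemma 2.3.** *Suppose that A1 holds and that, for every $x^*$, all $(x,y)\in S$ near $(x^*,y^*)$ satisfy*

$$\|y-y^*\|^2\le C\left[\psi(x,y)-h(x)+h_*(x-x^*)+\|x-x^*\|^2\right]. \tag{6}$$

*Then A3 holds, and its conclusion is valid for every polyhedron $\mathcal C$.*

*Proof.* Let $x^*$ be a local minimizer of $F=f+\sigma h$ on $\mathcal C$ with quadratic growth. For $x\in\mathcal C$ near $x^*$, Hoffman's bound gives $\bar x\in\mathcal C$ with $g_j(\bar x)=0$ for all $j\in J(x^*)$ and

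$$\|x-\bar x\|\le C\sum_{j\in J(x^*)}|g_j(x)|=o(h_*(x-x^*)).$$

Since $f+\sigma h_0$ is Lipschitz near $x^*$,

$$F(x)\ge F(\bar x)+\tfrac\sigma2h_*(x-x^*)\ge F(x^*)+\tfrac\sigma2h_*(x-x^*).$$

Together with quadratic growth, this bounds the last two terms in (6) by a multiple of $F(x)-F(x^*)$. Therefore $\|x-x^*\|^2+\|y-y^*\|^2$ is bounded by a multiple of $f(x)+\sigma\psi(x,y)-F(x^*)$. $\square$

## 3 Fewer than $2/q$ derivatives

### 3.1 Lower bound

The Borsuk–Ulam theorem [13] says that, if $m<r$, a continuous map from a sphere in $\mathbb R^r$ to $\mathbb R^m$ takes the same value at two antipodal points. Its use for bounding the number of continuous parameters is classical in approximation theory [5].

**Theorem 3.1.** *Every reformulation of class $C^1$ that satisfies A1 and A2 has $m\ge r$.*

*Proof.* Take $x^*$ on $r$ hyperplanes with independent normals, so that $\dim W=r$. Choose a closed ball in $W$, with center $w$ and radius $\varepsilon$, on which no $a_j^Tv$ with $j\in J(x^*)$ vanishes. On this ball $h_*$ is strictly concave. Hence there is $\gamma>0$ such that

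$$h_*(w)\ge\tfrac12[h_*(w+e)+h_*(w-e)]+\gamma\quad\text{for all }e\in W\text{ with }\|e\|=\varepsilon. \tag{7}$$

Suppose that $m<r$. For each $\delta>0$, the Borsuk–Ulam theorem gives such a vector $e=e_\delta$ for which the points $x^\pm=x^*+\delta(w\pm e)$ satisfy $Y(x^+)=Y(x^-)=:y_\delta$. As $\delta\to0$ we have $y_\delta\to y^*$. Let $\bar x=x^*+\delta w$. By the continuity of the first derivatives,

$$c(\bar x,y_\delta)=\tfrac12[c(x^+,y_\delta)+c(x^-,y_\delta)]+o(\delta),\qquad \psi(\bar x,y_\delta)=\tfrac12[h(x^+)+h(x^-)]+o(\delta).$$

Thus $\|c(\bar x,y_\delta)_+\|=o(\delta)$, and (4) gives $h(\bar x)\le\frac12[h(x^+)+h(x^-)]+o(\delta^q)$. Since $h(x^*+\delta v)=h(x^*)+\delta^qh_*(v)+O(\delta)$ for bounded $v$, this contradicts (7). $\square$

### 3.2 A reformulation with $r$ auxiliary variables

For separable penalties, the substitution $x_j=\operatorname{sign}(y_j)|y_j|^k$ turns $h$ into $\|y\|^2$ [19]. For dependent hyperplanes, we compose radial substitutions in compatible tubes, in the manner of the tubular neighborhoods of stratification theory [12].

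Fix either the class $C^\nu$ with $1\le\nu<k$ or, if $k$ is an integer, the class $C^{k-1,1}$. Call its members *regular*. Sums, products, and compositions of regular maps are regular. A positively homogeneous map of degree $k$ that is regular away from the origin is regular everywhere.

A *flat* is a nonempty intersection of one or more hyperplanes $H_j$. For a flat $G$, put $J_G=\{j\mid G\subset H_j\}$ and $G^\circ=\{x\in G\mid J(x)=J_G\}$. We denote by $z_G$ the orthogonal projection of $z$ onto $G$.

**Lemma 3.2.** *There is a homeomorphism $X$ of $\mathbb R^n$ such that $X$ and $h\circ X$ are regular and the following holds. Given $x^*$, let $G=\bigcap_{j\in J(x^*)}H_j$, with $G=\mathbb R^n$ if $J(x^*)=\emptyset$. There is a local $C^1$ diffeomorphism $y\mapsto z$, sending $X^{-1}(x^*)$ to $x^*$, such that, with $u=z-z_G$,*

$$X(y)_G=z_G,\qquad \|X(y)-z_G\|=O(\|u\|^k),\qquad h_*(X(y)-x^*)=\gamma(z_G)\|u\|^2, \tag{8}$$

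*where $\gamma$ is smooth and positive.*

*Proof.* **Step 1: tubes.** Choose $\chi\in C^\infty(0,\infty)$ with $\chi(1)=1$, $\chi'<0$ on $(0,2)$, and $\chi=0$ on $[2,\infty)$. For a finite list of positive numbers $t_i$, let $\operatorname{smin}(t_i)$ be the unique $\delta>0$ such that $\sum_i\chi(t_i/\delta)=1$. This function is smooth, by the implicit function theorem, and homogeneous of degree one. It is at most $\min_it_i$, and it is unchanged when entries larger than $2\min_it_i$ are deleted.

For a flat $G$ and $z_G\in G^\circ$, define

$$\delta_G(z)=\tfrac14\operatorname{smin}\big(1,\ \operatorname{dist}(z_G,H_j),\ j\notin J_G\big),\qquad T_G=\{z\mid z_G\in G^\circ,\ \|z-z_G\|<\delta_G(z)\}.$$

By the triangle inequality,

$$\operatorname{dist}(z,H_j)>3\operatorname{dist}(z,G)\quad\text{for all }z\in T_G\text{ and }j\notin J_G. \tag{9}$$

**Step 2: radial maps.** Let $\omega$ be smooth and nondecreasing, with $\omega=0$ on $[0,1/4]$ and $\omega=1$ on $[1/2,1]$. Let $\lambda$ be a regular function with values in $(0,1]$ on the unit sphere normal to $G$. Every $z\in T_G\setminus G$ has the form $z=z_G+\delta_G(z)t\theta$, with $0<t<1$ and $\theta$ on this sphere. Put

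$$\Phi(z)=z_G+\delta_G(z)\left[(1-\omega(t))\lambda(\theta)t^k+\omega(t)t\right]\theta, \tag{10}$$

and put $\Phi(z)=z$ at all other points. We call $\Phi$ a radial map for $G$.

The bracket in (10) has positive derivative in $t$ and maps $(0,1)$ onto itself. Also, $\delta_G(z)\to0$ as $z_G$ approaches $G\setminus G^\circ$. So $\Phi$ is the identity near each point outside $T_G\cup G$, and both $\Phi$ and its inverse move points of $T_G$ by at most $\delta_G$. It follows that $\Phi$ is a homeomorphism of $\mathbb R^n$, and that off $G$ it is regular with nonsingular Jacobian. By (9) and (10), it maps every $H_j$ onto itself.

**Step 3: compatibility.** Call a map *conical along $G$* if, on a neighborhood of $G^\circ$, it has the form $z\mapsto z_G+\hat\Phi(z-z_G)$. Here $\hat\Phi$ is a continuous map of the normal space of $G$ into itself, positively homogeneous of degree one, that vanishes only at $0$. Compositions of such maps are conical along $G$.

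We claim that, if $F\ne G$ are flats and $\dim F\ge\dim G$, every radial map $\Phi$ for $F$ is conical along $G$.

Suppose first that $G\not\subset F$. Then no point of $G^\circ$ lies in $F$. Since $F\not\subset G$, there is $j\in J_G\setminus J_F$. The inequality $\operatorname{dist}(z,H_j)>3\operatorname{dist}(z,F)$ fails near $G^\circ$. So, by (9), $\Phi$ is the identity there.

Suppose now that $G\subset F$, and put $u=z-z_G$. The vector $z-z_F$ and the numbers $g_j(z_F)$, for $j$ in the nonempty set $J_G\setminus J_F$, are linear functions of $u$. Near a point of $G^\circ$, the corresponding entries in the definition of $\delta_F$ are small, whereas the other entries stay away from zero and can be deleted. Hence membership in $T_F$ is a condition on $u$ that is invariant under positive scaling, and $\delta_F$ is a homogeneous function of $u$ of degree one. By (10), so is $\Phi(z)-z$, and this vector is normal to $G$. Injectivity of $\Phi$ gives $\hat\Phi(u)\neq0$ for $u\neq0$. The claim is proved.

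**Step 4: induction.** List the flats $G_1,\dots,G_p$ by nonincreasing dimension, and put $\Omega_i=\mathbb R^n\setminus\bigcup_{l>i}G_l$. Then $\Omega_i$ is open and $\Omega_i\setminus\Omega_{i-1}=G_i^\circ$. We choose radial maps $\Phi_i$ for $G_i$ so that $X_i=\Phi_1\circ\dots\circ\Phi_i$ and $h\circ X_i$ are regular on $\Omega_i$. This holds for the identity $X_0$.

Assume that it holds for $i-1$, and let $G=G_i$ and $x^*\in G^\circ$. By Step 3, $X_{i-1}(z)=z_G+\hat X(z-z_G)$ near $G^\circ$. Put $E(u)=h_*(\hat X(u))$. This function does not depend on the choice of $x^*\in G^\circ$, is positive for $u\ne0$, and is homogeneous of degree $q$. For small $u\neq0$ we have $x^*+u\in\Omega_{i-1}$ and $E(u)=(h-h_0)(X_{i-1}(x^*+u))$. So, by homogeneity, $\hat X$ and $E$ are regular away from $0$.

Let $\kappa$ be the minimum of $E$ on the unit sphere, and define $\Phi_i$ using $\lambda(\theta)=(\kappa/E(\theta))^{1/q}$. By Step 2, $X_i$ and $h\circ X_i$ are regular on $\Omega_{i-1}$. Near $x^*$, with $u=z-z_G=\|u\|\theta$, the identity $kq=2$ gives

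$$X_i(z)=z_G+\delta_G(z)^{1-k}\|u\|^k\lambda(\theta)\hat X(\theta),\qquad h_*(X_i(z)-x^*)=\kappa\,\delta_G(z)^{q-2}\|u\|^2. \tag{11}$$

Both expressions are regular, and therefore so is $h\circ X_i$. This completes the induction.

Take $X=X_p$. The map $y\mapsto z=\Phi_{i+1}\circ\dots\circ\Phi_p(y)$ is a diffeomorphism of $\Omega_i$, and $X(y)=X_i(z)$. So (11) gives (8) for $x^*\in G_i^\circ$. For $x^*\in\Omega_0$, take $z=X(y)$. $\square$

**Theorem 3.3.** *For $1\le\nu<k$ there is an equivalent reformulation of class $C^\nu$ with $m=r$ that satisfies A1–A3. If $k$ is an integer, it can be taken of class $C^{k-1,1}$. Its constraints are $r$ equalities with linearly independent gradients. For $\mathcal C=\mathbb R^n$, $(x^*,Y(x^*))$ is a KKT point if and only if $\nabla f(x^*)+\sigma\nabla h_0(x^*)\in W$.*

*Proof.* Choose orthogonal coordinates $x=(x',x'')\in\mathbb R^r\times\mathbb R^{n-r}$ in which $h$ depends only on $x'$, and apply Lemma 3.2 in $\mathbb R^r$. Take $\psi(x,y)=h(X(y))$ with the constraints $x'=X(y)$. The only feasible $y$ is $Y(x)=X^{-1}(x')$, which gives A1 and equivalence. Linear independence and A2 hold because the constraints are solved for $x'$. By (8),

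$$\|y-y^*\|^2\le C\left(\|z_G-(x^*)'\|^2+\|u\|^2\right)\le C\left(\|x-x^*\|^2+h_*(x-x^*)\right),$$

so A3 follows from Lemma 2.3. Also by (8), at $u=0$ the derivative of the objective with respect to $u$ vanishes. Its derivatives with respect to $(z_G,x'')$ are those of $f+\sigma h_0$ along $W^\perp$. This proves the last assertion. $\square$

The last condition in Theorem 3.3 is the optimality condition of [3, Thm. 3.1], so no further stationary points are created.

Replacing $t^k$ by $t^{lk}$ in (10), for a large integer $l$, gives any prescribed finite smoothness with $m=r$ while keeping A1 and A2. Thus A3 is essential in the next two sections.

## 4 Non-integer values of $2/q$

We now show that the smoothness in Theorem 3.3 cannot be increased when $k$ is not an integer, however many variables are allowed. The proof approximates feasible points by polynomial arcs, one power at a time. At each power we isolate the inequalities that must hold as equalities, as in facial reduction [4].

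**Theorem 4.1.** *If $k$ is not an integer, no reformulation of class $C^{\lceil k\rceil}$ satisfies A1–A3.*

*Proof.* Suppose that one does, and let $D=\lfloor k\rfloor$. Choose $x^*$ with $J(x^*)=\{1\}$, and translate so that $(x^*,y^*)=0$. Write $z=(x,y)$, regard $g_1$ as a linear function of $z$, and put $\varphi=\psi-h_0$. We discard the constraints that are inactive at $0$, so $c(0)=0$ and $\varphi(0)=0$. By (4),

$$|g_1(z)|^q\le\varphi(z)+C\|c(z)_+\|^q\quad\text{near }0. \tag{12}$$

Take $v$ with $a_1^Tv=1$ and put $z_t=(t^kv,Y(t^kv))$ for small $t>0$. By A1 and (5),

$$z_t\in S,\qquad\|z_t\|=O(t),\qquad\varphi(z_t)=t^2,\qquad g_1(z_t)=t^k. \tag{13}$$

For $j=1,\dots,D$ we will construct a family $Z_j(t,\lambda)=\sum_{l=1}^jt^l\zeta_l(\lambda)$, where $\lambda$ ranges over a Euclidean space and the $\zeta_l$ are polynomial maps. We will also construct a nonempty open set $U_j$ of parameters such that:

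**(a)** For each $\lambda\in U_j$, $\nabla\varphi(0)^T\zeta_1(\lambda)\le0$ and $\|c(Z_j(t,\lambda))_+\|=O(t^{j+1})$ as $t\downarrow0$.

**(b)** There are bounded $\lambda_t$, not necessarily in $U_j$, such that $z_t=Z_j(t,\lambda_t)+O(t^{j+1})$.

For $j=1$, let $K=\{\zeta\mid c'(0)\zeta\le0,\ \nabla\varphi(0)^T\zeta\le0\}$. Let $\lambda$ range over $\operatorname{span}K$, put $\zeta_1(\lambda)=\lambda$, and let $U_1$ be the relative interior of $K$. Then (a) holds. By (13), $z_t/t$ violates the inequalities defining $K$ by $O(t)$, so Hoffman's bound gives (b).

Suppose that $Z_j$ and $U_j$ have been constructed, with $j<D$. Since $c\in C^{j+2}$, we have, uniformly for bounded $\lambda$ and $\zeta$,

$$c_i\big(Z_j(t,\lambda)+t^{j+1}\zeta\big)=\sum_{l=1}^jt^lc_{il}(\lambda)+t^{j+1}\left[e_i(\lambda)+\nabla c_i(0)^T\zeta\right]+O(t^{j+2}), \tag{14}$$

where $c_{il}$ and $e_i$ are polynomials. Let $I$ be the set of indices $i$ for which $c_{i1},\dots,c_{ij}$ all vanish identically. Remove from $U_j$ the zeros of those $c_{il}$ that do not vanish identically. By (a), for $\lambda\in U_j$ and $i\notin I$, the first nonzero coefficient $c_{il}(\lambda)$ is negative.

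For $\lambda\in U_j$, the linear system

$$e_i(\lambda)+\nabla c_i(0)^T\zeta\le0,\quad i\in I, \tag{15}$$

is consistent. Indeed, (a) and A2 give bounded vectors $\zeta^t$ with $Z_j(t,\lambda)+t^{j+1}\zeta^t\in S$, and by (14) any limit point of $\zeta^t$ solves (15).

The cone $\{\mu\in\mathbb R^I_+\mid\sum_i\mu_i\nabla c_i(0)=0\}$ has finitely many generators. Let $\bar\mu$ be the sum of those generators $\mu$ for which the polynomial $\mu^Te(\lambda)$ vanishes identically. For each of the other generators, remove the zeros of this polynomial from $U_j$. The set $U_j$ remains nonempty and open. Let $I_0$ be the support of $\bar\mu$.

By linear programming duality, inequality $i$ is an equality at all solutions of (15) if and only if some $\mu$ in the cone has $\mu_i>0$ and $\mu^Te(\lambda)=0$. Consistency implies $\mu^Te(\lambda)\le0$ for every generator. So, for $\lambda\in U_j$, these indices $i$ are exactly those of $I_0$.

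Let $B$ be the matrix with rows $\nabla c_i(0)^T$, $i\in I_0$, and let $B^\dagger$ be its pseudoinverse. Introduce a new parameter $\lambda'\in\ker B$ and define

$$\zeta_{j+1}(\lambda,\lambda')=-B^\dagger e_{I_0}(\lambda)+\lambda'.$$

If $I_0=\emptyset$, this means that $\zeta_{j+1}=\lambda'$ is arbitrary. For $\lambda\in U_j$, the formula parametrizes the solutions of $e_{I_0}(\lambda)+B\zeta=0$. Let $U_{j+1}$ consist of the pairs $(\lambda,\lambda')$ with $\lambda\in U_j$ for which the other inequalities in (15) are strict. This set is nonempty and open, and (14) gives (a) for $j+1$.

To prove (b), write $z_t=Z_j(t,\lambda_t)+t^{j+1}\zeta^t$ with $\zeta^t$ bounded. By feasibility and (14), each component of $e_{I_0}(\lambda_t)+B\zeta^t$ is at most $Ct$. The sum of these components with the positive weights $\bar\mu_i$ is exactly zero, because $\bar\mu^Te$ vanishes *for all* $\lambda$. Hence each component is $O(t)$. Therefore $\zeta^t=\zeta_{j+1}(\lambda_t,\lambda'_t)+O(t)$, where $\lambda'_t$ is the projection of $\zeta^t$ onto $\ker B$. This completes the construction.

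Finally, let $\lambda\in U_D$. By (a), $\varphi(Z_D(t,\lambda))\le Ct^2$. Since $q(D+1)>2$, (a) and (12) give $g_1(Z_D(t,\lambda))=O(t^k)$. This is a polynomial in $t$ of degree at most $D<k$, so it is zero. Its coefficients are polynomials in $\lambda$ that vanish on $U_D$, so they vanish for all $\lambda$. Now (b) gives $g_1(z_t)=O(t^{D+1})$, which contradicts (13). $\square$

## 5 Integer values of $2/q$

In this section $k\ge3$ is an integer.

### 5.1 Lower bound

We compare the algebraic degree of $h$ along a segment with the degree of the optimal value of a polynomial program. Fawzi and Safey El Din [6] used a comparison of this kind for semidefinite lifts. Degrees of sums of square roots appear in [15], and degrees of polynomial programs in [16]. Our reformulation need not be algebraic, so the first task is to replace it by Taylor polynomials.

**Theorem 5.1.** *Every reformulation of class $C^k$ that satisfies A1–A3 has $(2k-1)^m\ge b^s$, where $b$ is the denominator of $q$ in lowest terms.*

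*Proof.* Choose $x^*$ with $J(x^*)=\{1,\dots,s\}$, after renumbering, and translate so that $(x^*,y^*)=0$. The vectors $a_1,\dots,a_s$ are pairwise nonproportional. So there is a segment $x(\tau)=w+\tau e$, $\tau\in[0,1]$, along which the functions $a_j^Tx(\tau)$ are nonconstant and have distinct roots $\tau_j\notin[0,1]$. Put $\eta_j(\tau)=|a_j^Tx(\tau)|^q$ and $\eta=\sum_{j=1}^s\eta_j$.

**Step 1: the degree of $\eta$.** Let $R(\tau,\omega)$ be a nonzero complex polynomial with $R(\tau,\eta(\tau))\equiv0$. Analytic continuation around $\tau_j$ multiplies $\eta_j$ by a primitive $b$-th root of unity and leaves the other terms unchanged. Since $b\ge2$, this shows that the $\eta_j$ are linearly independent. It also shows that all the functions $\sum_j\epsilon_j\eta_j$ with $\epsilon_j^b=1$ are roots of $R(\tau,\cdot)$. These $b^s$ functions are distinct, so

$$\deg_\omega R\ge b^s. \tag{16}$$

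It remains to find such an $R$ with $\deg_\omega R\le(2k-1)^m$.

**Step 2: a polynomial program.** By (5), there is $M>0$ such that $\|Y(t^kx(\tau))\|_\infty\le Mt$ for small $t>0$. Let $P$ and $P_0$ be the Taylor polynomials of degree $k$ of $c(0,\cdot)$ and $\psi(0,\cdot)-h(0)$ at $0$. Let $B$ be the Jacobian of $c$ with respect to $x$ at $0$. There are positive numbers $\varepsilon_t\to0$ such that, uniformly for $\tau\in[0,1]$ and $\|y\|_\infty\le2Mt$,

$$\begin{aligned}\|c(t^kx(\tau),y)-P(y)-t^kBx(\tau)\|_\infty&\le\varepsilon_tt^k,\\ \psi(t^kx(\tau),y)-h(0)-P_0(y)&=O(t^k).\end{aligned} \tag{17}$$

Append the polynomials $\pm y_1,\dots,\pm y_m$ to $P$, and corresponding zero rows to $B$. Consider the problem

$$\text{Minimize } P_0(y)-\beta^Ty\ \text{ subject to } P(y)\le\alpha-t^kBx(\tau). \tag{18}$$

Here $\|\beta\|<t^k$, $\alpha_i\in(\varepsilon_tt^k,2\varepsilon_tt^k)$ for the original rows, and $\alpha_i\in(Mt,2Mt)$ for the appended rows. For each $t$, the pair $(\alpha,\beta)$ will be chosen later in this open set.

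The feasible set of (18) is compact and contains $Y(t^kx(\tau))$. Let $y_t(\tau)$ be a global minimizer. Since $h(t^kx(\tau))=h(0)+t^2\eta(\tau)+O(t^k)$, (17) gives $P_0(y_t(\tau))\le t^2\eta(\tau)+O(t^k)$. Conversely, every component of $c(t^kx(\tau),y_t(\tau))$ is at most $3\varepsilon_tt^k$. So (4) and (17) give $P_0(y_t(\tau))\ge t^2\eta(\tau)-o(t^2)$. Thus

$$t^{-2}P_0(y_t(\tau))\to\eta(\tau)\quad\text{as }t\to0. \tag{19}$$

**Step 3: elimination.** For a set $I$ of $l\le m$ rows, define $F_I:\mathbb C^{m+l}\to\mathbb C^{l+m}$ by

$$F_I(y,\mu)=\Big(P_I(y),\ \nabla P_0(y)+\sum_{i\in I}\mu_i\nabla P_i(y)\Big).$$

We claim that there is a nonzero polynomial $Q_I$, of degree at most $(2k-1)^m$ in its last argument, such that

$$Q_I(F_I(y,\mu),P_0(y))\equiv0. \tag{20}$$

If the components of $F_I$ are algebraically dependent, any relation between them will do. Otherwise, the field $\mathbb C(y,\mu)$ is a finite extension of $\mathbb C(F_I)$, whose degree is the number of points in a general fiber of $F_I$ [20].

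We bound this number by the multihomogeneous Bézout theorem [14]. It says that $m+l$ equations with degrees at most $(d_i,d_i')$ in $(y,\mu)$ have no more isolated solutions than the coefficient of $\xi_1^m\xi_2^l$ in $\prod_i(d_i\xi_1+d'_i\xi_2)$. Here $l$ equations have degrees at most $(k,0)$, and $m$ equations have degrees at most $(k-1,1)$. The coefficient is

$$\binom mlk^l(k-1)^{m-l}\le(2k-1)^m.$$

Clearing denominators in the minimal polynomial of $P_0$ over $\mathbb C(F_I)$ gives $Q_I$. Note that $Q_I$ does not depend on $t$.

**Step 4: passage to the limit.** Let $t$ run through a sequence tending to zero. By Sard's theorem, applied to each subvector of $P$, for almost every right-hand side the constraints of (18) satisfy LICQ at all feasible points. By Fubini's theorem, for almost every $\alpha$ this holds for almost every $\tau$. Moreover, for almost every $(\alpha,\beta)$, all the polynomials

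$$R_{I,t}(\tau,\omega)=Q_I\big(\alpha_I-t^kB_Ix(\tau),\ \beta,\ t^2\omega\big)$$

are nonzero. For each $t$, fix $(\alpha,\beta)$ with both properties.

For almost every $\tau$ and every $t$ in the sequence, $y_t(\tau)$ is a KKT point of (18) with at most $m$ active constraints. By (20),

$$\prod_IR_{I,t}\big(\tau,t^{-2}P_0(y_t(\tau))\big)=0.$$

The total degrees of the $R_{I,t}$ are bounded independently of $t$. Normalize their coefficient vectors, and pass to a subsequence along which each $R_{I,t}$ converges to a nonzero polynomial $R_I$. By (19), $\prod_IR_I(\tau,\eta(\tau))=0$ almost everywhere. Since $\eta$ is analytic on $[0,1]$, one factor vanishes identically. Its degree in $\omega$ is at most $(2k-1)^m$, and (16) finishes the proof. $\square$

### 5.2 A reformulation with $s$ auxiliary variables

At most $s$ terms of $h$ are singular near any given point. The next construction lets all the terms share $s$ variables.

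**Theorem 5.2.** *If $k$ is an integer, there is an equivalent reformulation of class $C^\infty$ with $m=s$ that satisfies A1–A3.*

*Proof.* Any $s+1$ of the equations $g_j(x)=0$ are inconsistent. So there is $\varepsilon>0$ such that $A(x)=\{j\mid|g_j(x)|\le\varepsilon\}$ has at most $s$ elements for every $x$.

Let $V\in\mathbb R^{s\times d}$ be a matrix in which any $s$ columns are independent. There is a $C^\infty$ map $L:\mathbb R^n\to\mathbb R^{d\times s}$ such that

$$L(x)Ve_j=e_j\quad\text{for all }j\in A(x), \tag{21}$$

where the $e_j$ are the coordinate vectors. Indeed, a constant matrix works near any given point $\bar x$, because $A(x)\subset A(\bar x)$ there. A partition of unity combines these local choices.

Choose $\beta:\mathbb R\to\mathbb R$ such that $\beta(t)=|t|^{1/k}$ near $0$, $\beta(t)<0$ for $|t|\ge\varepsilon$, and both $\beta$ and $\beta_+$ are $C^\infty$ away from $0$. Let $p(x)$ be the vector with components $\beta(g_j(x))$, and define

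$$w_j(x,y)=[L(x)y]_j+|g_j(x)|^{1/k}-p_j(x),$$

$$\psi(x,y)=\|L(x)y\|^2+\|y-VL(x)y\|^2+h(x)-\|p(x)_+\|^2.$$

The singular terms cancel, so these functions are $C^\infty$. The constraints are

$$w_j\ge0,\qquad-w_j^k\le g_j(x)\le w_j^k,\qquad j=1,\dots,d. \tag{22}$$

They are equivalent to $L(x)y\ge p(x)$, which implies $\psi\ge h$. Put $Y(x)=Vp(x)_+$. By (21), $L(x)Y(x)=p(x)_+$, so A1 holds.

For fixed $x$, the feasible set is convex and $\psi(x,\cdot)$ is a quadratic. It is strongly convex, uniformly in $x$, because $\|y\|\le\|y-VLy\|+\|V\|\|Ly\|$. This gives equivalence, and also $\|y-Y(x)\|^2\le C[\psi(x,y)-h(x)]$ on $S$. Near any $x^*$, the definition of $Y$ gives

$$\|Y(x)-y^*\|^2\le C\left[h_*(x-x^*)+\|x-x^*\|^2\right].$$

Thus (6) holds, and A3 follows from Lemma 2.3.

It remains to prove A2. Put $A=A(x^*)$. The constraints (22) with $j\notin A$ are inactive at $(x^*,y^*)$. By (21), the map $(x,y)\mapsto(x,w_A)$ has a surjective derivative there. So it suffices to prove the error bound for the constraints with $j\in A$, treating $(x,w_A)$ as the variables.

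Let $\rho$ be the residual at a nearby point. First replace $w_A$ by its positive part. Next, the linear system $|g_j(x)|\le w_j^k$, $j\in J(x^*)$, is consistent in $x$, since $x^*$ solves it. By Hoffman's bound, it can be satisfied by moving $x$ by $O(\rho)$. Finally, for $j\in A\setminus J(x^*)$, replace $w_j$ by $\max\{w_j,|g_j(x)|^{1/k}\}$. This change is also $O(\rho)$, because $g_j(x^*)\ne0$. The resulting point is feasible and lies within $O(\rho)$ of the initial one. $\square$

When $1/q$ is an integer, the last paragraph, with $1/q$ in place of $k$, proves A2 for (2). Assumption A1 holds for (2) with $Y_j(x)=|g_j(x)|^q$, and (6) follows from $\|y-Y(x)\|_1=\psi(x,y)-h(x)$. Hence (2) satisfies A1–A3. If all the hyperplanes meet at a point, its size is within a factor $1/\theta_k<3$ of $m_\infty$.

## 6 Linearly independent constraints

Unlike the reformulation of Theorem 3.3, the reformulations (2) and (22) violate LICQ. We now ask what is needed, with $k$ derivatives, to obtain the standard hypotheses for the local convergence of Newton's method on the KKT system.

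**Assumption A4.** *For $\mathcal C=\mathbb R^n$, some $f\in C^2$, and some $\sigma>0$, the point $(x^*,Y(x^*))$ is a KKT point of (3) that satisfies LICQ and strict complementarity. The Hessian of the Lagrangian is positive definite on the null space of the active constraint gradients.*

Let $N(x^*)$ be the number of one-dimensional subspaces of the form $\{v\in W\mid a_j^Tv=0\ \forall j\in J'\}$ with $J'\subset J(x^*)$.

**Theorem 6.1.** *Let $k$ be an integer. If a reformulation of class $C^k$ satisfies A1, and satisfies A4 at $x^*$, then $n+m\ge N(x^*)$.*

*Proof.* Replace each active inequality $c_i\le0$ by $c_i+u_i^2=0$, as in [2], and ignore the inactive ones. By LICQ, the resulting feasible set is a $C^k$ manifold of dimension $p\le n+m$ near $(x^*,y^*,0)$. Parametrize it by $\xi\in\mathbb R^p$, with $\xi=0$ at this point. The slack variables add the block $2\operatorname{diag}(\mu_i)$ to the Hessian of the Lagrangian, where the $\mu_i>0$ are the multipliers. So, by A4, the objective has quadratic growth in $\xi$.

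Let $X(\xi)$ be the orthogonal projection of $x(\xi)-x^*$ onto $W$, and let $\Psi(\xi)$ be the value of $\psi-h_0$. By A1,

$$0\le h_*(X(\xi))\le\Psi(\xi),\qquad\Psi(0)=0.$$

Hence $\Psi(\xi)=Q(\xi)+o(\|\xi\|^2)$ for a quadratic form $Q$. Since $h_*$ is positive on the unit sphere of $W$, it follows that $X(\xi)=O(\|\xi\|^k)$. As $X\in C^k$, we have $X(\xi)=P(\xi)+o(\|\xi\|^k)$, where $P(\xi)=T(\xi,\dots,\xi)$ and $T$ is a symmetric $k$-linear map with values in $W$. Scaling gives

$$h_*(P(\xi))\le Q(\xi)\quad\text{for all }\xi\in\mathbb R^p. \tag{23}$$

Given $v\in W$, let $\xi_t$ correspond to $x=x^*+t^kv$, $y=Y(x)$, and nonnegative slacks. The objective there exceeds its value at $\xi=0$ by $O(t^2)$, so $\xi_t=O(t)$. Any limit point $\xi^v$ of $\xi_t/t$ satisfies

$$P(\xi^v)=v,\qquad Q(\xi^v)=h_*(v). \tag{24}$$

Now let $v$ span one of the $N(x^*)$ lines, and put $J'=\{j\in J(x^*)\mid a_j^Tv=0\}$. By (23),

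$$\sum_{j\in J'}|a_j^TP(\xi)|^q\le Q(\xi)-\sum_{j\in J(x^*)\setminus J'}|a_j^TP(\xi)|^q.$$

The right-hand side is smooth near $\xi^v$ and nonnegative, and it vanishes at $\xi^v$ by (24). It is therefore $O(\|\xi-\xi^v\|^2)$. So $a_j^TP(\xi^v+\zeta)=O(\|\zeta\|^k)$ for $j\in J'$. In particular, the part of degree $k-1$ of this polynomial in $\zeta$ vanishes, that is, $a_j^TT(\xi^v,\zeta,\dots,\zeta)=0$ for all $\zeta$. By polarization,

$$T(\xi^v,\cdot,\dots,\cdot)\ \text{ takes all its values in the line }\mathbb Rv. \tag{25}$$

Choose one spanning vector $v$ for each of the $N(x^*)$ lines. If $v\ne v'$, then (25) and the symmetry of $T$ show that $T(\xi^{v'},\xi^v,\dots,\xi^v)$ lies in $\mathbb Rv\cap\mathbb Rv'=\{0\}$. Thus the linear map $T(\cdot,\xi^v,\dots,\xi^v)$ sends $\xi^v$ to $v\neq0$ and every other $\xi^{v'}$ to $0$. The vectors $\xi^v$ are therefore linearly independent, and $N(x^*)\le p\le n+m$. $\square$

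Table 1 gives the parameters of some penalties. The third row is the penalty of Problems 1 and 2 in [3], after translating the variables and eliminating the linear constraint. Its lines are spanned by the differences of two coordinate vectors. The last two rows have the form $\sum|x_i-x_j|^q$, summed over the edges of a connected graph. At a constant vector $x^*$, their lines correspond to the partitions of the vertices into two connected sets. On the grid, cutting each column at an arbitrary interior height already gives $(p-1)^p$ such partitions.

| Penalty | $r$ | $s$ | $\max_{x^*}N(x^*)$ |
|---|---|---|---|
| $d\ge n$ hyperplanes in general position | $n$ | $n$ | $n$ |
| $d\ge2$ concurrent lines in the plane | $2$ | $d$ | $d$ |
| $\sum_{j=1}^d\lvert u_j\rvert^q$ on $\sum_ju_j=0$, $d\ge3$ | $d-1$ | $d$ | $d(d-1)/2$ |
| Differences on a $p\times p$ grid | $p^2-1$ | $2p(p-1)$ | $\ge(p-1)^p$ |
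| All pairwise differences | $n-1$ | $n(n-1)/2$ | $2^{n-1}-1$ |

Table 1: The parameters that appear in Theorems 2.1 and 6.1.

## 7 Final remarks

Under A1–A3, the number of auxiliary variables in the reformulation of Birgin, Martínez, and Ramos can be reduced from $d$ to $r$, and no further, if fewer than $2/q$ derivatives are required. Infinitely many derivatives are possible exactly for the exponents $q=2/k$ with integer $k$, which are those reached by componentwise products in the separable case. For these exponents the optimal size is of order $s$. With $k$ derivatives, replacing the error bound by the Newton conditions A4 can turn a polynomial size into an exponential one.

The constructions control the number of variables, and we make no claim about their numerical efficiency. In particular, the map of Lemma 3.2 has one factor for each flat, and there may be exponentially many flats.

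Three questions remain open. We have not determined the exact value of $m_\nu$ in part 3 of Theorem 2.1. We do not know whether a $C^k$ reformulation satisfying A1 and A4 always exists when the active $a_j$ are dependent, so Theorem 6.1 has no matching upper bound. Finally, we have treated only absolute powers of affine functions. The one-sided penalties, nonlinear $g_j$, and general concave functions allowed in [3] are still to be classified.
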